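# On the Limit Law of the Bayesian Choice of a Log Spline Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the number $K$ of knot intervals in log spline density estimation, with equally spaced knots and uniform priors on bounded coefficients. The true log density is assumed Lipschitz and within the range of these priors. If $K$ lies between $(\log n)^9$ and $n^{1/3}\log n$, then for arbitrary model weights the posterior puts asymptotically all its mass on a single model. Suppose next that the log density has a nonzero Lipschitz derivative of the order of the splines, and that the weights are geometric, Poisson, or uniform on $K\le n^{1/3}\log n$. Then a single model is chosen again, but it is random. Its index is asymptotically normal around an explicit $k_n$, with standard deviation of order $k_n^{3/4}/\sqrt{\log n}$, and its log posterior odds against the runner-up are asymptotically exponential, with mean of order $\sqrt{k_n}$. In this second situation every deterministic sequence of models has posterior probability tending to zero, and averaging over disjoint subsamples improves on the posterior mean by an arbitrarily large factor. Moreover, the hierarchical and empirical Bayes posteriors merge in total variation for the uniform weights, and become singular for the other two.

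**Key words:** Posterior distribution, model selection, splines, marginal likelihood, empirical Bayes, extreme values.

**Mathematics Subject Classifications:** 62G07, 62G20, 62F15, 60G70.

## 1. INTRODUCTION AND RESULTS

Suppose that a density $p_0$ on $[0,1]$, of unknown smoothness, is to be estimated from a random sample $X_1,\dots,X_n$. The standard Bayesian solution takes a list of models of increasing dimension, a prior on each model, and weights on the list. The rates of contraction of the resulting posterior are well understood. Much less is known about the posterior distribution of the model itself. Ghosal, Lember and van der Vaart (2003) raised the question whether the posterior probability of the "correct model" tends to one, and were doubtful, because the models overlap and change with $n$.

The question has two halves. Does the posterior settle on one model? And is this model determined by $p_0$ and $n$? We show that for log splines the first answer is yes, in wide generality. For smooth densities and the usual weights on all dimensions the second answer is no, and we find the limit law of the chosen model.

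We use the models of Stone (1990). Fix an order $q\ge1$ and a bound $M$. Let $S_K$ be the space of splines of order $q$ with simple knots at $1/K,\dots,(K-1)/K$; for $q=1$ these are step functions. This space has dimension $J=K+q-1$ and a B-spline basis $B=(B_1,\dots,B_J)$. The $K$th model consists of the densities
$$p_{K,\theta}\propto e^{\theta^TB},\qquad \theta\in\Theta_K=\{\theta\in[-M,M]^J:\theta^T1=0\}.$$
Let $\Pi_K$ be the prior induced by the uniform distribution on $\Theta_K$. Given weights $\lambda_{n,K}\geq 0$, the overall prior $\Pi$ is proportional to $\sum_K\lambda_{n,K}\Pi_K$, and the *list* is the set of $K$ with positive weight. The posterior probability of model $K$ is
$$w_K=\frac{\lambda_{n,K}m_K}{\sum_{K'}\lambda_{n,K'}m_{K'}},\qquad m_K=\int\prod_{i=1}^n\frac p{p_0}(X_i)\,d\Pi_K(p).$$
Let $\hat K_n$ maximize $w_K$, and let $R_n$ be the logarithm of the ratio of the largest to the second largest $w_K$.

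Ghosal, Lember and van der Vaart (2008, Theorem 3.1) show that the posterior discards models that are much too large and models that approximate $p_0$ badly. They leave open how the mass is shared among the others. Rousseau and Szabó (2017) confine the hyperparameter to a set of values that give the same rate. Hall and Hannan (1988) study, to first order, histograms chosen by marginal likelihood. For a fixed finite list of parametric models that are equally far from the truth, the posterior may favour a random one with near certainty (Berk, 1966; Yang and Zhu, 2018; Huggins and Miller, 2023). There the tie is an assumption. Below it is produced by the trade-off between bias and variance, and it involves a number of models that grows as a power of $n$.

Put $\bar K_n=n^{1/3}\log n$ and $f_0=\log p_0$. Our first condition is:

**(A)** $f_0$ is Lipschitz and $\|f_0-\int_0^1f_0\|_\infty<M$.

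**THEOREM 1.** *Assume (A), and let the list be contained in $[\underline K_n,\bar K_n]$, where $\underline K_n\ge(\log n)^9$. Then, whatever the weights, $R_n\ge\sqrt{\underline K_n}/\log n$ with probability tending to one. In particular, $w_{\hat K_n}\to1$ in probability.*

The range in the theorem contains the dimensions $n^{1/(2\alpha+1)}$, for fixed $\alpha\ge1$, that were used in the 2003 paper. No self-similarity of $p_0$ is needed, and the weights may even be tuned to $p_0$.

To identify $\hat K_n$ we need more smoothness, and regular weights.

**(B)** Condition (A) holds, and $f_0$ has a Lipschitz $q$th derivative that is not identically zero.

**(W1)** Up to normalization, $\log\lambda_{n,K}=-\tau K\log K-\rho K+O(\log(K+1))$, uniformly in $n$. Either $\tau=\rho=0$ and the list is $\{K\le\bar K_n\}$, or the list is $\mathbb N$ and $\tau>0$ or $\tau=0<\rho$.

**(W2)** $\lambda_{n,K}\propto(n/K)^{K/2}e^{-\rho K}$ on $\{K\le\bar K_n\}$, where $\rho$ exceeds the constant $\kappa$ below.

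Condition (W1) covers uniform, polynomial, geometric and Poisson weights. The weights (W2) change with $n$ so as to remove the logarithmic factor from the rate of contraction.

Let $\beta$ be the function of period one that equals the $q$th Bernoulli polynomial divided by $q!$ on $[0,1)$. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, define
$$\omega(t)=\sum_{m\in\mathbb Z}\operatorname{sinc}^{2q}(t+m),\qquad\zeta(t)=\frac{\operatorname{sinc}^{2q}t}{\omega(t)},\qquad\chi=\int_{\mathbb R}\zeta^2,$$
$$c_0=\int_0^1\beta^2\cdot\int_0^1(f_0^{(q)})^2p_0,\qquad\kappa=\tfrac12\log(2\pi e)-\log(2M)-\tfrac12\int_0^1\log(p_0\omega).$$
Since $0\le\zeta\le1$ is continuous and has integral one, $\chi<1$. Let $k_n$ minimize over $[1,\bar K_n]$ the function
$$\Lambda_n(x)=\tfrac12c_0nx^{-2q}+x\gamma_n(x),\qquad\gamma_n(x)=\begin{cases}\frac12\log(n/x)+\tau\log x+\rho-\kappa&\text{under (W1)},\\ \rho-\kappa&\text{under (W2)}.\end{cases}$$
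Finally, set
$$a_n=c_0nk_n^{-2q-1},\qquad s_n^2=\frac{k_n(2a_n+1-\chi)}{3\log k_n},\qquad\sigma_n^2=\frac{k_ns_n}{q(2q+1)a_n},$$
and let $\mu_n$ be the distribution on the integers proportional to $\exp(-(K-k_n)^2/(2\sigma_n^2))$.

**THEOREM 2.** *Assume (B), and (W1) or (W2). Then, for every $y\ge0$,*
$$\sup_{A\subset\mathbb N}\Big|P_0^n\big(\hat K_n\in A,\ R_n>s_ny\big)-\mu_n(A)e^{-y}\Big|\to0.$$
*Moreover, $w_{\hat K_n}\to1$ in probability, whereas $\max_K\mathrm E_0w_K\to0$.*

The orders of magnitude are as follows.

| Weights | $k_n$ | $a_n$ | $\sigma_n$ | $s_n$ |
|---|---|---|---|---|
| (W1) | $(n/\log n)^{1/(2q+1)}$ | $\log n$ | $k_n^{3/4}(\log n)^{-1/2}$ | $k_n^{1/2}$ |
| (W2) | $n^{1/(2q+1)}$ | $1$ | $k_n^{3/4}(\log n)^{-1/4}$ | $(k_n/\log n)^{1/2}$ |

Thus the posterior reports overwhelming odds for one model, and an independent sample will report overwhelming odds for another. The cause is that the knots of $S_K$ and $S_{K+1}$ drift out of phase. The log marginal likelihood is therefore locally a parabola plus large noise terms that are only weakly dependent in $K$, as in the random energy model of Derrida (1981). For comparison, a cross-validated kernel bandwidth $1/k$ minimizes a smooth criterion and has relative error of order $k^{-1/2}$ (Hall and Marron, 1987). Here the order is $k^{-1/4}$, up to logarithms. We do not know the law of $\hat K_n$ when (A) holds but (B) fails.

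Although $\hat K_n/k_n\to1$, the randomness of $\hat K_n$ affects estimation to first order. Let $\hat p_n$ be the posterior mean, and write $\|f\|_0^2=\int f^2/p_0$.

**COROLLARY 3.** *Assume (B) and (W1), and let $\hat p_n'$ be the posterior mean of an independent sample. Then, in probability,*
$$k_n^{2q}\|\hat p_n-p_0\|_0^2\to c_0,\qquad k_n^{2q}\|\hat p_n-\hat p_n'\|_0^2\to2c_0,\qquad k_n^{2q}\int\|p-\hat p_n\|_0^2\,d\Pi(p|X)\to0.$$
*If $m$ is fixed and $\bar p_n$ is the average of the posterior means of $m$ disjoint subsamples of size $\lfloor n/m\rfloor$, then, in probability,*
$$\|\bar p_n-p_0\|_0^2\big/\|\hat p_n-p_0\|_0^2\to m^{-1/(2q+1)}.$$

Credible balls for sieve priors are known to need inflation, which is usually attributed to bias (Rousseau and Szabó, 2020). In the present situation the errors of independent samples are asymptotically orthogonal. What the posterior misses is the sampling variability of its own choice of model. The gain from splitting the sample resembles that of the averaged shifted histogram (Scott, 1985).

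Petrone, Rousseau and Scricciolo (2014) proved that Bayes and empirical Bayes posteriors merge in total variation in regular parametric models. Rousseau and Szabó (2017) left the nonparametric case open. For log splines both outcomes occur. Let $\tilde K_n$ maximize $m_K$ over the members $K\le\bar K_n$ of the list, and let $\delta_n$ be the total variation distance between $\Pi(\cdot|X)$ and $\Pi_{\tilde K_n}(\cdot|X)$.

**COROLLARY 4.** *(i) Under the conditions of Theorem 1, $\delta_n\to0$ in probability if the ratios of the positive weights are bounded by a power of $n$. (ii) Under (B) and (W1), $\delta_n\to0$ in probability if $\tau=\rho=0$, and $\delta_n\to1$ in probability otherwise.*

The rest of the paper contains the proofs. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q$, $M$, $p_0$ and the constants in (W1) or (W2). We write $\|\cdot\|$ for the $L_2[0,1]$, Euclidean or operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $V(g)$ for the total variation of $g$. Furthermore, $Pf=\int f\,dP$, and $\mathbb G_n$ is the empirical process.

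## 2. AUXILIARY LEMMAS

The B-splines are nonnegative, sum to one, and have supports of length at most $q/K$. They satisfy (de Boor, 1978)
$$\|\theta\|_\infty\lesssim\|\theta^TB\|_\infty\le\|\theta\|_\infty,\qquad\|\theta\|^2\asymp K\|\theta^TB\|^2,\qquad V(\theta^TB)\le\sum_j|\theta_{j+1}-\theta_j|.\tag{1}$$
Let $t_j$ be a point in the support of $B_j$, and let $T_K$ be the projection onto $S_K$ in $L_2(P_0)$. The matrix $KP_0BB^T$ is banded, with eigenvalues bounded away from zero and infinity. Hence the entries of its inverse decrease exponentially away from the diagonal (Demko, Moss and Smith, 1984), and for some $c>0$,
$$|T_Kf(x)|\lesssim K\int_0^1e^{-cK|x-y|}|f(y)|\,dy.\tag{2}$$

We also use the inequality of Hanson and Wright (1971), in the following form. Let $Z$ be a standard normal vector, and consider polynomially many (in $n$) pairs $(l,A)$. With probability tending to one, they all satisfy
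$$|\langle l,Z\rangle+\langle Z,AZ\rangle-\operatorname{tr}A|\lesssim(\|l\|+\|A\|_{HS})\sqrt{\log n}+\|A\|\log n.\tag{3}$$
The expected maximum of the left sides is bounded by a multiple of the maximum of the right sides.

The first lemma is essentially due to Stone (1990).

**LEMMA 5.** *Assume (A). There exist $K_0$ and $\delta>0$ such that for $K\ge K_0$ there is $\theta_K\in\Theta_K$, with $\|\theta_K\|_\infty\le M-\delta$, for which $p_K=p_{K,\theta_K}$ satisfies $P_Kg=P_0g$ for all $g\in S_K$. The function $h_K=\log(p_K/p_0)$ satisfies $\|h_K\|_\infty\lesssim1/K$ and $V(h_K)\lesssim1$.*

*Proof.* Put $b_K=f_0-T_Kf_0$. Applying (2) to $f_0-f_0(x)$ gives $\|b_K\|_\infty\lesssim1/K$. By (2), for large $K$ the map $h\mapsto-b_K-T_K(e^h-1-h)$ is a contraction of the ball $\|h\|_\infty\le2\|b_K\|_\infty$. Its fixed point $h_K$ satisfies
$$\|h_K+b_K\|_\infty\lesssim\|b_K\|_\infty^2,\tag{4}$$
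and also $f_0+h_K\in S_K$ and $T_K(e^{h_K}-1)=0$. Thus $p_K=p_0e^{h_K}$ is a log spline density with the required moments.

Both $\log p_K$ and $\sum_jf_0(t_j)B_j$ are within $O(1/K)$ of $f_0$. By (1), the coefficients of $\log p_K$ are therefore $f_0(t_j)+O(1/K)$, which bounds the variation. After centring, the coefficients are $f_0(t_j)-\int f_0+O(1/K)$. ∎

The appearance of Bernoulli polynomials in the approximation error is classical (Barrow and Smith, 1978; Agarwal and Studden, 1980). We need a remainder bound, and the correlation between the errors for different $K$.

**LEMMA 6.** *Assume (B). Then, for $K\geq K_0$, we have $\|h_K\|_\infty\lesssim K^{-q}$ and $-2P_0h_K=c_0K^{-2q}+O(K^{-2q-1})$. For $0\le j\le K$,*
$$\operatorname{cov}_{P_0}(h_K,h_{K+j})=c_0K^{-q}(K+j)^{-q}\big(r(j)+O(K^{-1/2}+j/K)\big),$$
*where $r(0)=1$, $\sup_{j\ge1}|r(j)|<1$ and $|r(j)|\lesssim1/j$.*

*Proof.* Let $\psi_K(y)=K^{-q}f_0^{(q)}(y)\beta(Ky)$. Fix $x$, and subtract $K^{-q}f_0^{(q)}(x)\beta(Ky)$ from the Taylor polynomial of $f_0$ at $x$ of degree $q$. The terms in $y^q$ cancel, and the result is an element of $S_K$. It differs from $f_0-\psi_K$ at $y$ by $O(|y-x|^{q+1}+K^{-q}|y-x|)$. Hence (2) gives
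$$\|b_K-(\psi_K-T_K\psi_K)\|_\infty\lesssim K^{-q-1}.$$

A B-spline that is a translate of the cardinal one satisfies $\int\beta(Ky)B_j(y)\,dy=0$, because the translates sum to one and $\beta$ has mean zero. As $f_0^{(q)}p_0$ is Lipschitz, $P_0\psi_KB_j=O(K^{-q-2})$ for these $j$. For the remaining $2q-2$ indices it is $O(K^{-q-1})$. Consequently
$$P_0(T_K\psi_K)^2\lesssim K\sum_j(P_0\psi_KB_j)^2\lesssim K^{-2q-1}.$$
Together with (4) and Pythagoras' theorem this shows that
$$\|h_K\|_\infty\lesssim K^{-q},\qquad\|h_K+\psi_K\|\lesssim K^{-q-1/2},\qquad P_0h_K^2=P_0\psi_K^2+O(K^{-2q-1}).$$
Also $-P_0h_K=P_0(e^{h_K}-1-h_K)=\frac12P_0h_K^2+O(K^{-3q})$.

Put $u=(f_0^{(q)})^2p_0$ and
$$\varrho(s)=\int_0^1\beta(t)\beta(t+s)\,dt=2\sum_{m\ge1}(2\pi m)^{-2q}\cos(2\pi ms).$$
The functions $u$ and $\varrho$ are Lipschitz, and $\beta$ is Lipschitz apart from at most one jump per period. Freezing $u(x)$ and $jx$ on each knot interval gives
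$$\int_0^1u(x)\beta(Kx)\beta(Kx+jx)\,dx=\int_0^1u(x)\varrho(jx)\,dx+O\big((1+j)/K\big).$$
Define $c_0r(j)$ as the integral on the right. The two expansions in the lemma follow, and $r(0)=1$. Since $|\varrho(s)|<\varrho(0)$ for $s\notin\mathbb Z$, we have $|r(j)|<1$ for $j\ge1$. Since $\varrho$ is periodic with mean zero, partial integration gives $|r(j)|\lesssim1/j$. ∎

Let $H_K$ be the projection in $L_2[0,1]$ onto the periodic splines in $S_K$, a subspace of dimension $K$. For real $k$, let $D_k$ be the operator that multiplies the $\nu$th Fourier coefficient by $\zeta(\nu/k)1\{|\nu|\le k^2\}$.

**LEMMA 7.** *(i) There is $c_1>0$ such that $\|H_K-H_{K'}\|_{HS}^2\ge c_1K'$ whenever $K_0\le K<K'$. (ii) If $|K-k|$ and $|K'-k|$ are at most $k^{4/5}$, then*
$$\operatorname{tr}\big((H_K-D_k)(H_{K'}-D_k)\big)=(1-\chi)k\,1\{K=K'\}+O(k^{4/5}).$$

*Proof.* A function is a periodic spline if and only if its $q$th derivative on the circle is a combination of point masses at the knots. The space is therefore spanned by the constants and the orthogonal functions $\sum_{\nu\equiv j\ (\mathrm{mod}\ K)}\nu^{-q}e^{2\pi i\nu x}$, for $0<j<K$. In the Fourier basis $H_K$ has diagonal entries $\zeta(\nu/K)$, and
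$$|H_K(\nu,\nu')|^2=\zeta(\nu/K)\,\zeta(\nu'/K)\,1\{K\text{ divides }\nu-\nu'\}.$$

(i) The entries with $\nu'=\nu+K$ vanish for $H_{K'}$. For $H_K$ their squares sum to $\sum_\nu\zeta(\nu/K)\zeta(\nu/K+1)\gtrsim K$. Furthermore, $\|H_K-H_{K'}\|_{HS}^2\ge K'-K$, by the difference in rank.

(ii) We have $\zeta(t)+|\zeta'(t)|\lesssim1/(1+t^2)$. Hence the diagonal of $H_K-D_k$ has squared norm $O(k^{3/5})$. The off-diagonal part of $H_K$ has squared norm $K-\sum_\nu\zeta(\nu/K)^2=(1-\chi)K+O(1)$.

For $K\ne K'$, the off-diagonal parts overlap only where $\nu-\nu'$ is a nonzero multiple of the least common multiple $L$ of $K$ and $K'$. Here $L\ge KK'/|K-K'|\gtrsim k^{6/5}$. Their inner product is thus bounded by a multiple of
$$\sum_{m\ne0}\sum_\nu\frac1{1+\nu^2/k^2}\,\frac1{1+(\nu+mL)^2/k^2}\lesssim\sum_{m\ne0}k\Big(\frac k{mL}\Big)^2\lesssim k^{3/5}.\qquad∎$$

The next lemma approximates all marginal likelihoods simultaneously. Let $W$ denote Gaussian white noise on $L_2[0,1]$, and put $l_K=\sqrt{np_0}\,(h_K-P_0h_K)$.

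**LEMMA 8.** *Assume (A), and let $K_0$ be large enough. The sample and $W$ can be constructed on one probability space so that, with probability tending to one, for all $K_0\le K\le\bar K_n$,*
$$\log m_K=nP_0h_K-\frac K2\log\frac nK+\kappa K+W(l_K)+\frac12\big(\|H_KW\|^2-K\big)+O(\log^3n),$$
$$\int\|p-p_K\|^2\,d\Pi_K(p|X)\lesssim(K+\log^3n)/n.$$

*Proof.* Put $\mathbb Zg=W(\sqrt{p_0}(g-P_0g))$. By the theorem of Komlós, Major and Tusnády (1975) and partial integration, we can arrange that, with probability tending to one,
$$\sqrt n\,|\mathbb G_ng-\mathbb Zg|\lesssim V(g)\log n\tag{5}$$
for all splines $g$ and all $g=h_K$.

Fix $K$. For $\Delta\perp1$ write $g=\Delta^TB$ and $|g|^2=\operatorname{var}_{P_0}g=\Delta^T\Sigma\Delta$, where $\Sigma$ acts on the hyperplane $1^\perp$. By (1), $|g|^2\asymp\|\Delta\|^2/K$. By Lemma 5, the log likelihood ratio of $p_{K,\theta_K+\Delta}$ to $p_K$ is
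$$\mathcal L(\Delta)=\sqrt n\,\mathbb G_ng-n\Psi(g),\qquad\Psi(g)=\log P_Ke^{g-P_Kg}.$$
If $I$ is the integral of $e^{\mathcal L}$ over $\Theta_K-\theta_K$, then
$$\log m_K=\sum_ih_K(X_i)+\log I-\log\operatorname{vol}\Theta_K.\tag{6}$$

We compare $\mathcal L$ with $\mathcal L^*(\Delta)=\sqrt n\,\mathbb Zg-n|g|^2/2$. The integral of $e^{\mathcal L^*}$ over $1^\perp$ is $I^*=I_0e^{Q/2}$, where
$$I_0=(2\pi/n)^{(J-1)/2}(\det\Sigma)^{-1/2},\qquad Q=\sup_g(\mathbb Zg)^2/|g|^2\sim\chi^2_{J-1}.$$
The probability measure $\phi$ with density $e^{\mathcal L^*}/I^*$ is normal with covariance $\Sigma^{-1}/n$, of norm $O(K/n)$. Its mean is a centred normal vector with the same covariance. Let $\eta$ be a large multiple of $\sqrt{K\log n/n}$. Then, with probability tending to one, for all $K$ we have $Q\lesssim K+\log n$ and $\phi(\|\Delta\|_\infty\le\eta)\ge1/2$.

On $\Theta_K-\theta_K$ we have
$$|\Psi(g)-\tfrac12\operatorname{var}_{P_K}g|\lesssim P_K|g|^3\lesssim\sum_j|\Delta_j|^3/K,$$
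and $\operatorname{var}_{P_K}g=|g|^2(1+O(1/K))$. With (5) this gives
$$|\mathcal L-\mathcal L^*|(\Delta)\lesssim\sum_je(|\Delta_j|),\qquad e(t)=t\log n+nt^2/K^2+nt^3/K.$$
Since $K\le\bar K_n$, we have $Je(2\eta)\lesssim\log^3n$. Integrating over $\|\Delta\|_\infty\le\eta$ yields $I\ge I^*e^{-C\log^3n}$.

For the upper bound, note that $\Psi(g)\asymp|g|^2$ on $\Theta_K-\theta_K$, and that $|\mathbb G_ng|\lesssim|g|\sqrt{K+\log n}$ by (5) and the bound on $Q$. Let $t$ exceed a large multiple of $K+\log^3n$. On the set $n|g|^2\ge t$ we then have $\mathcal L\le-ct-cn|g|^2$ for some $c>0$, so that
$$\int_{n|g|^2\ge t}e^{\mathcal L}\le e^{-ct}C^JI_0\le e^{-ct/2}I.\tag{7}$$
As $\|p_{K,\theta_K+\Delta}-p_K\|\lesssim|g|$, this proves the second assertion of the lemma.

Now fix a small $\epsilon>0$, and take $K_0\ge1/\epsilon$. If $\|\Delta\|_\infty>\epsilon$, then $n|g|^2\gtrsim\epsilon^2n/K$. By (7), such $\Delta$ contribute at most $I/2$. For $2\eta<t\le\epsilon$ and large $n$ we have $e(t)\le12\epsilon(n/K)(t-\eta)^2$. Hence, for $\|\Delta\|_\infty\le\epsilon$,
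$$|\mathcal L-\mathcal L^*|(\Delta)\le C\log^3n+C\epsilon\,d(\Delta)^2,\qquad d(\Delta)^2=\frac nK\sum_j(|\Delta_j|-\eta)_+^2.$$
Under $\phi$, the variable $d$ is a function of a standard normal vector with bounded Lipschitz constant, and has median zero. Gaussian concentration gives $\int e^{C\epsilon d^2}d\phi\le2$ for small $\epsilon$. We conclude that
$$\log I=\log I_0+Q/2+O(\log^3n).$$

It remains to simplify the terms. We have $Q=\|\tilde HW\|^2-W(\sqrt{p_0})^2$, where $\tilde H$ projects onto $\sqrt{p_0}\,S_K$. Comparing $\sqrt{p_0}\sum_j\theta_jB_j$ with $\sum_j\theta_j\sqrt{p_0(t_j)}B_j$ shows that every unit vector of this space is within $O(1/K)$ of $S_K$. The two spaces have equal dimension, and the range of $H_K$ has codimension $q-1$ in $S_K$. Thus $\|\tilde H-H_K\|_{HS}\lesssim1$, and by (3), $Q=\|H_KW\|^2+O(\log n)$.

Next consider two symmetric matrices with spectra in a fixed compact subset of $(0,\infty)$. If their quadratic forms agree on subspaces of bounded codimension, then by interlacing their log determinants differ by $O(1)$. This allows us to replace $K\Sigma$ by $KP_0BB^T$. The latter is within $O(1/K)$ in operator norm of the matrix with entries $\sqrt{p_0(t_i)p_0(t_j)}\,K\int B_iB_j$, and this change again costs $O(1)$. By interlacing once more, $(K\int B_iB_j)$ can be replaced by the circulant matrix of the periodic B-splines, whose eigenvalues are $\omega(j/K)$. Therefore
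$$\log\det(K\Sigma)=K\int_0^1\log(p_0\omega)+O(1).$$

Finally, $\operatorname{vol}\Theta_K\asymp(2M)^{J-1}$ by the local central limit theorem for sums of uniform variables. By (5) and Lemma 5, $\sum_ih_K(X_i)=nP_0h_K+W(l_K)+O(\log n)$. Insert all this in (6). ∎

The last lemma excludes near ties. Gaussian integration by parts for exponential weights is familiar from the theory of spin glasses; for its use with maxima see Chernozhukov, Chetverikov and Kato (2015). Here we integrate along directions orthogonal to the linear terms, so that these may be arbitrarily large.

**LEMMA 9.** *Let $G_K=c_K+W(l_K)+\frac12\|H_KW\|^2$ for $K$ in a subset of $[\underline K,n]$, where $\underline K\ge\log n$, and $c_K\in\mathbb R$ and $l_K\in L_2[0,1]$ are arbitrary. For $T\ge1$ and large $n$, the probability that the two largest $G_K$ differ by at most $T$ is $O(T\sqrt{\log n/\underline K})$.*

*Proof.* Restrict $W$ to a finite-dimensional space that contains all $l_K$ and the ranges of all $H_K$, and call the resulting standard normal vector $Z$.

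Fix $k\ge\underline K$ and a set $\mathcal I$ of at most $c_1k/4$ indices, all smaller than $2k$. Let $v_K\propto e^{G_K/T}$ be normalized over $\mathcal I$. Let $E$ be the projection onto the orthogonal complement of $\{l_K:K\in\mathcal I\}$, and put $u_K=EH_KEZ$. Integration by parts gives
$$\mathrm E\sum_Kv_K\big(\langle Z,u_K\rangle-\operatorname{tr}EH_KE\big)=\mathrm E\sum_K\langle\nabla v_K,u_K\rangle=\frac1{2T}\,\mathrm E\sum_{K,K'}v_Kv_{K'}U_{KK'},$$
where, with $A=H_K-H_{K'}$,
$$U_{KK'}=\langle\nabla G_K-\nabla G_{K'},u_K-u_{K'}\rangle=\langle Z,AEAEZ\rangle.$$
By (3), both the left side of the identity and $\mathrm E\max|U_{KK'}-\mathrm EU_{KK'}|$ are $O(\sqrt{k\log n})$.

The mean $\mathrm EU_{KK'}=\|EAE\|_{HS}^2$ is nonnegative. Since $\|A\|\le1$, it is also at least $\|A\|_{HS}^2-2|\mathcal I|$. By Lemma 7(i) this is at least $c_1k/2$ when $K<K'$ and $K'\ge k$. Hence
$$\mathrm E\sum_{K<K',\ K'\ge k}v_Kv_{K'}\lesssim T\sqrt{\log n/k}.\tag{8}$$

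Now let $\bar v_K\propto e^{G_K/T}$ be normalized over all indices, so that $\bar v_K\le v_K$ on $\mathcal I$. A bounded number of sets $\mathcal I$ suffices to contain every pair of indices smaller than $2k$. Summing (8) over these sets and over $k=2^i\underline K$, $i\ge0$, we obtain
$$\mathrm E\Big(1-\sum_K\bar v_K^2\Big)\lesssim T\sqrt{\log n/\underline K}.$$
If the two largest $G_K$ differ by at most $T$, then $\sum_K\bar v_K^2\le\max_K\bar v_K\le e/(1+e)$. Apply Markov's inequality. ∎

## 3. PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* By Lemma 8, $\log(\lambda_{n,K}m_K)=G_K+O(\log^3n)$ uniformly on the list, with $G_K$ as in Lemma 9. The number $T=\sqrt{\underline K_n}/\log n$ is at least $(\log n)^{7/2}$. Thus $R_n<T$ implies that the two largest $G_K$ differ by at most $2T$, outside an event of vanishing probability. By Lemma 9, this has probability $O(1/\sqrt{\log n})$. Finally, $1-w_{\hat K_n}\le ne^{-R_n}$. ∎

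*Proof of Theorem 2.* We drop the index $n$ from $k,a,s,\sigma$ and $\Lambda$, and use the unnormalized weights given in (W1) and (W2). Put
$$v=k\big(a+(1-\chi)/2\big)=\tfrac32s^2\log k,\qquad d_K=\Lambda(K)-\Lambda(k).$$

*Step 1: localization.* On $[1,\bar K_n]$, both $\gamma_n$ and $(x\gamma_n)'$ are of order $\log n$ under (W1), and of order one under (W2). The equation $\Lambda'(k)=0$ reads $qa=(x\gamma_n)'(k)$. This gives the orders in the table, and shows that $\gamma_n\asymp a$ and $\Lambda(k)\asymp ka$. Furthermore, $(x\gamma_n)''=o(a/x)$, so that
$$\Lambda''(x)=(1+o(1))\,q(2q+1)\frac ak\Big(\frac kx\Big)^{2q+2}\qquad\text{for }x\asymp k.$$
Consequently, for a sufficiently large constant $C$,
$$d_K\gtrsim\begin{cases}nK^{-2q}&\text{if }K<k/C,\\ a(K-k)^2/k&\text{if }k/C\le K\le Ck,\\ aK&\text{if }Ck<K\le\bar K_n.\end{cases}$$
On the window $\mathcal W=\{K:|K-k|\le\sigma\log n\}$ we have, uniformly,
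$$d_K/s=(1+o(1))(K-k)^2/(2\sigma^2).\tag{9}$$

By Lemmas 6 and 8 and (3), with probability tending to one, for all $K_0\le K\le\bar K_n$,
$$|\log(\lambda_{n,K}m_K)+\Lambda(K)|\lesssim nK^{-2q-1}+\sqrt{(nK^{-2q}+K)\log n}+\log^3n.$$
For $K\asymp k$ the right side is $O(s\log n)$, whereas $d_K\gtrsim s\log^2n$ outside $\mathcal W$. In the two outer ranges the right side is at most $d_K/2$, provided that $K_0$ is large enough. So each of these models outside $\mathcal W$ is beaten by both of the two integers closest to $k$, for which $\log(\lambda_{n,K}m_K)\ge-C'k\log n$.

The remaining models are also beaten. For $K<K_0$ the model is compact and by (B) does not contain $p_0$, so the uniform law of large numbers gives $\log m_K\le-cn$. If the list is $\mathbb N$, then $\mathrm E_0m_K=1$ gives
$$\mathrm E_0\sum_{K>\bar K_n}\lambda_{n,K}m_K\le e^{-c\bar K_n},$$
while $k\log n=o(\bar K_n)$. Hence, with probability tending to one, the two best models belong to $\mathcal W$, and the models beyond $\bar K_n$ have total posterior mass at most $e^{-c\bar K_n/2}$.

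*Step 2: the noise in the window.* Put $A_K=H_K-D_k$. Restricting $W$ to a finite-dimensional space as before, define
$$F_K=\langle l_K,Z\rangle+\tfrac12\big(\langle Z,A_KZ\rangle-\operatorname{tr}A_K\big).$$
By Lemmas 6 and 8, there is a variable $\xi$, not depending on $K$, such that with probability tending to one, uniformly on $\mathcal W$,
$$\log(\lambda_{n,K}m_K)=\xi+F_K-d_K+o(s).\tag{10}$$
The covariances of the $F_K$ are $C_{KK'}=\langle l_K,l_{K'}\rangle+\frac12\operatorname{tr}(A_KA_{K'})$. By Lemmas 6 and 7(ii),
$$C_{KK}/v=1+O(k^{-1/5}),\qquad|C_{KK'}|/v\le|r(|K-K'|)|+O(k^{-1/5})\quad(K\ne K').\tag{11}$$

Let $\Phi$ be the standard normal distribution function, and define $z$ by $1-\Phi(z)=1/(\sqrt{2\pi}\sigma)$. Then $z^2=2\log\sigma+O(\log\log n)\sim\frac32\log k$, and hence $zs/\sqrt v\to1$. For a vector $f=(f_K)_{K\in\mathcal W}$ put
$$x_K(f)=(f_K-d_K-z\sqrt v)/s.$$

Take any sequence of sets $A_n$. After passing to a subsequence we may assume that $\mu_n(A_n)\to\mu$. We show that the points $(1_{A_n}(K),x_K(F))$ converge to a Poisson process on $\{0,1\}\times(-\infty,\infty]$ with intensity $e^{-x}dx$ and independent marks, equal to one with probability $\mu$.

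It suffices to prove convergence of the Laplace functionals $\mathrm E\varphi(F)$, where
$$\varphi(f)=\exp\Big(-\sum_{K\in\mathcal W}h\big(1_{A_n}(K),x_K(f)\big)\Big).$$
By approximation from above and below, we may take $h=\tilde h^8$, where $\tilde h\ge0$ is smooth, zero near $-\infty$ and constant near $+\infty$. Constants may now depend on $h$. Let $\Gamma$ be a centred normal vector with covariance matrix $(C_{KK'})$, and let $\Gamma'$ have the same marginals and independent coordinates. Take $F$, $\Gamma$ and $\Gamma'$ independent.

*Step 3: the independent case.* By (11),
$$P(x_K(\Gamma')>x)=1-\Phi\Big(z+\frac s{\sqrt v}\Big(x+\frac{d_K}s\Big)+O(k^{-1/6})\Big).$$
The ratio $(1-\Phi(z+t/z))/(1-\Phi(z))$ tends to $e^{-t}$ locally uniformly, and is at most $e^{-t}$ for $t\ge0$. By (9) and dominated convergence,
$$\sum_{K\in A_n\cap\mathcal W}P(x_K(\Gamma')>x)=e^{-x}\mu_n(A_n)+o(1),$$
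and likewise for the complement of $A_n$. The individual terms tend to zero uniformly. Hence $\mathrm E\varphi(\Gamma')$ has the Poisson limit.

*Step 4: from $\Gamma'$ to $\Gamma$.* We use the comparison argument of Berman (1964). Let $\Gamma_t=\sqrt t\,\Gamma+\sqrt{1-t}\,\Gamma'$, and let $\rho_{KK'}$ be the absolute correlation of $\Gamma_K$ and $\Gamma_{K'}$. Then
$$\frac d{dt}\mathrm E\varphi(\Gamma_t)=\frac12\sum_{K\ne K'}C_{KK'}\,\mathrm E\,\partial_K\partial_{K'}\varphi(\Gamma_t).$$
The mixed derivative is $O(s^{-2})$. It vanishes unless both standardized coordinates exceed $z-O(1/z)$. Considering their sum shows that this has probability $O(e^{-z^2/(1+\rho_{KK'})})$. Thus, up to a power of $\log n$,
$$|\mathrm E\varphi(\Gamma)-\mathrm E\varphi(\Gamma')|\lesssim\sum_{K\ne K'}\rho_{KK'}\,\sigma^{-2/(1+\rho_{KK'})}.$$

By (11) and Lemma 6, all $\rho_{KK'}$ are at most some $\rho_*<1$. Recall that $|\mathcal W|\lesssim\sigma\log n$, and take a small $\delta\in(0,1/5)$. The pairs with $|K-K'|\le k^\delta$ contribute $O(k^\delta\sigma^{1-2/(1+\rho_*)}\log n)$. The other pairs have $\rho_{KK'}\lesssim k^{-\delta}$ and contribute $O(k^{-\delta}\log^2n)$. For small $\delta$, both contributions tend to zero as a power of $n$.

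*Step 5: from $\Gamma$ to $F$.* We interpolate with a Stein kernel, as in Koike (2019). For smooth bounded $\psi$ with bounded gradient, integration by parts gives $\mathrm EF_K\psi(F)=\mathrm E\sum_{K'}\tau_{KK'}\partial_{K'}\psi(F)$, where
$$\tau_{KK'}=\langle l_K+\tfrac12A_KZ,\ l_{K'}+A_{K'}Z\rangle,\qquad\mathrm E\tau_{KK'}=C_{KK'}.$$
Differentiating $\mathrm E\varphi(\sqrt tF+\sqrt{1-t}\,\Gamma)$ in $t$, we find
$$|\mathrm E\varphi(F)-\mathrm E\varphi(\Gamma)|\le\frac12\sup_f\sum_{K,K'}|\partial_K\partial_{K'}\varphi(f)|\cdot\mathrm E\max_{K,K'}|\tau_{KK'}-C_{KK'}|.$$
We have $\|A_K\|\le1$, $\|A_K\|_{HS}^2\lesssim k$ and $\|l_K\|^2\lesssim k\log n$. So the last factor is $O(\sqrt k\log n)$, by (3).

Since $|h'|+|h''|\lesssim h^{3/4}$, Hölder's inequality bounds the sum of the derivatives by a multiple of
$$s^{-2}e^{-Y}\big(|\mathcal W|^{1/2}Y^{3/2}+|\mathcal W|^{1/4}Y^{3/4}\big)\lesssim s^{-2}|\mathcal W|^{1/2},\qquad Y=-\log\varphi(f).$$
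Up to a power of $\log n$ the product of the two factors is $k^{-1+3/8+1/2}=k^{-1/8}$. This proves the Poisson convergence.

*Step 6: conclusion.* In the limit process the numbers $e^{-x}$ are the arrival times of a standard Poisson process. The two highest points therefore differ by a standard exponential variable, which is independent of the mark of the highest point. By Step 1 and (10),
$$P_0^n(\hat K_n\in A_n,\ R_n>sy)\to\mu e^{-y}.$$
As the sets $A_n$ were arbitrary, the first assertion follows.

In particular $R_n\ge2k^{1/3}$ with probability tending to one. With Step 1 this gives, with probability tending to one,
$$1-w_{\hat K_n}\le e^{-k^{1/3}}.\tag{12}$$
Finally, $\mathrm E_0w_K\le P_0^n(\hat K_n=K)+\mathrm E_0(1-w_{\hat K_n})$, which tends to zero uniformly in $K$. ∎

*Proof of Corollary 3.* All densities in the models are uniformly bounded. By (12) and Lemma 8,
$$\int\|p-p_{\hat K_n}\|_0^2\,d\Pi(p|X)=O_P(k_n/n)=O_P(k_n^{-2q}/a_n).$$
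This also holds under (W2), where with Lemma 6 it gives the rate of contraction $n^{-q/(2q+1)}$. Under (W1) we have $a_n\to\infty$. This proves the third limit, and allows us to replace $\hat p_n$ by $p_{\hat K_n}$ in the others.

Now $p_K/p_0-1=h_K-P_0h_K+O(K^{-2q})$. By Lemma 6, uniformly in $K,K'\in\mathcal W$,
$$k_n^{2q}\int(p_K-p_0)(p_{K'}-p_0)/p_0=c_0\,r(|K-K'|)+o(1).$$
Taking $K=K'$ gives the first limit. For independent samples $|\hat K_n-\hat K_n'|\to\infty$ in probability, by Theorem 2. The two errors are therefore asymptotically orthogonal, which gives the second limit.

For the same reason, $k_{\lfloor n/m\rfloor}^{2q}\|\bar p_n-p_0\|_0^2\to c_0/m$. Since $k_n/k_{\lfloor n/m\rfloor}\to m^{1/(2q+1)}$, the last assertion follows. ∎

*Proof of Corollary 4.* In case (i), and in case (ii) with $\tau=\rho=0$, the log weights vary by $O(\log n)$, while $R_n/\log n\to\infty$ in probability. Hence, with probability tending to one, $\tilde K_n=\hat K_n$ and $\delta_n\le1-w_{\hat K_n}$.

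In the remaining case, apply Theorem 2 also to the uniform weights, with criterion $\Lambda_n^0$ and centre $k_n^0\asymp k_n$. We have
$$(\Lambda_n^0)'(k_n)=-\tau(\log k_n+1)-\rho\le-c<0,$$
and $(\Lambda_n^0)''\asymp\log n/k_n$ between the two centres. Thus $k_n^0-k_n\gtrsim k_n/\log n$, which is of larger order than $\sigma_n$. Consequently $\tilde K_n\ne\hat K_n$ with probability tending to one, and $w_{\tilde K_n}\to0$.

The priors $\Pi_K$ are mutually singular, because a model meets a model of higher dimension in a null set of the latter. Therefore $\delta_n=1-w_{\tilde K_n}\to1$. ∎
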